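\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\T}{\mathbb T}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\Input}{\item[\textbf{Input:}]}
\newcommand{\Output}{\item[\textbf{Output:}]}

\begin{document}
\begin{frontmatter}

\title{Linearly Many Common Slices Suffice for Cross Approximation of Gaussian Polynomial Tensors in the T-Product Framework}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A tensor cross approximation built from actual slices must use the same indices at every Fourier frequency. In the worst case, the number of slices needed to compete with the truncated T-SVD of rank \(r\) is proportional to \(r\) times the number of frequencies. We remove this dependence, without assuming frequency alignment or incoherence, for random tensors whose Fourier slices are distributed as linear combinations of \(d\) fixed matrix polynomials of degree at most \(q\) in a Gaussian vector. For every \(\delta>0\), there are \(O_{q,\delta}(rd/\varepsilon^{1+\delta})\) lateral and horizontal slices, chosen before the tensor is drawn, whose expected squared projection error is at most \(1+\varepsilon\) times that of the truncated T-SVD. The bound has no logarithmic factor and is independent of the tensor dimensions and of the number of Gaussian variables. With \(O_q(r(d/\varepsilon)^4)\) slices, a weighted cross approximation reaches the same accuracy from the selected slices alone. As a consequence, under a random orthogonal transform, every tensor needs only \(O_\varepsilon(r)\) common slices for this mean-square guarantee. The dependence on \(rd\) in the first bound is optimal. The proof rests on a dimension-free inequality for Gram determinants of trigonometric polynomials. We prove existence of the indices and make no claim about the cost of finding them.
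\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

The t-product~\cite{KM} and its transform-based variants~\cite{KHAN} give third-order tensors a singular value decomposition, the T-SVD, whose truncation is optimal. Cross approximations replace the singular tensors by actual lateral and horizontal slices~\cite{TM}. They keep the meaning and sparsity of the data, and they can avoid reading most of it.

For one matrix, \(O(r/\varepsilon)\) columns and rows suffice to come within a factor \(1+\varepsilon\) of the best rank-\(r\) error~\cite{BW}. Adaptive randomized pivoting (ARP) achieves the factor \(r+1\) with exactly \(r\) columns~\cite{CK,Epperly}. For a tensor, one index set has to serve all Fourier slices at once. Akdodshoev, Leplat and Ahmadi-Asl~\cite{ALA} isolated this common-index constraint and extended ARP to it under frequency-alignment and rank-growth assumptions. They asked for classes of tensors satisfying these assumptions. We study the underlying question: for which tensors are common indices as effective as indices chosen separately at every frequency?

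We give an answer for random tensors of \emph{type \((q,d)\)}. This means that each Fourier slice has the law of a linear combination of \(d\) fixed matrix polynomials of degree at most \(q\) in a Gaussian vector. The coefficients, their scales and the number of variables are arbitrary. The class includes products of correlated Gaussian moving-average tensors, with or without additive noise.

The paper proves the following results.
\begin{itemize}
\item For every tensor of type \((q,d)\), there are deterministic sets of \(O_{q,\delta}(rd/\varepsilon^{1+\delta})\) lateral and horizontal slices whose two-sided projection matches the truncated T-SVD up to a factor \(1+\varepsilon\) in mean square (Theorem~\ref{thm:main}).
\item For the same class, \(O_q(r(d/\varepsilon)^4)\) slices give this accuracy through a formula that reads no other entries (Theorem~\ref{thm:cross}).
\item For an arbitrary deterministic tensor and a Haar-distributed orthogonal transform, \(O_\delta(r/\varepsilon^{1+\delta})\) slices suffice in mean square over the transform (Corollary~\ref{cor:haar}).
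\item Order \(rd/\varepsilon\) slices can be necessary, and the constant must grow exponentially in \(q\), as ours does (Theorem~\ref{thm:lower}).
\end{itemize}

Related problems have been studied for families of matrices. Kressner and Lam~\cite{KL} proved that one Gaussian sketch of size \(O(r)\) approximates a parameter-dependent matrix in mean square. Their sketch is dense, and Theorem~\ref{thm:main} can be read as a counterpart for actual columns. Park and Nakatsukasa~\cite{PN} reuse CUR indices along a parameter and update them when the error grows. Song et al.~\cite{SVWZ} select \(O(r\log r)\) common columns for several matrices, with an approximation factor that grows with \(r\) and the number of columns. Their benchmark is the best common subset. Universal sampling discretization of finite families of subspaces relies on a Nikolskii-type incoherence condition~\cite{DKT}. We know of no published bound linear in \(r\) even for a single Gaussian matrix with general covariance.

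The proof multiplies the columns by trigonometric polynomials whose degree is a small multiple of the number of variables. This increases the normalized rank by only a constant factor. Yet a column that repairs a severe failure on a rare event contributes a fixed amount to this rank, so only \(O(r)\) repairs are needed. Several ingredients are classical: lexicographic Chebyshev constants from the theory of transfinite diameter~\cite{Zah}, dimension counting with Hilbert functions as in~\cite{NW}, the trace lower bound on rank~\cite{Alon}, the potential method of Batson, Spielman and Srivastava~\cite{BSS}, and a rotation argument in the style of Fernique~\cite{Fer}.

Our results use more than \(r\) slices and a new selection rule, so they are not bounds for the T-ARP algorithm of~\cite{ALA}. The rule evaluates exact expectations, and its constants are not optimized.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:arp} recalls the known bounds for ARP. Section~\ref{sec:main} contains the selection rule and the error analysis. Section~\ref{sec:examples} gives examples and lower bounds, and Section~\ref{sec:conclusion} lists open problems.

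\section{Preliminaries}
\label{sec:prelim}

For \(\mathcal X\in\R^{n_1\times n_2\times n_3}\), let \(\widehat X^{(\ell)}\) be the frontal slices of its unnormalized DFT along the third mode. The t-product \(*\), the pseudoinverse \(\dagger\) and the truncated T-SVD \(\mathcal X_r\) are obtained by applying the corresponding matrix operations to these slices~\cite{KM}. Parseval's identity reads \(\|\mathcal X\|_F^2=n_3^{-1}\sum_\ell\|\widehat X^{(\ell)}\|_F^2\).

Matrices may be complex. For a matrix \(A\) with singular values \(\sigma_1\ge\sigma_2\ge\cdots\), let \(A_r\) be a best rank-\(r\) approximation, and set
\[
t_r(A)=\|A-A_r\|_F,\qquad \|A\|_{(h)}=(\sigma_1^2+\dots+\sigma_h^2)^{1/2}.
\]
If \(\rank Z\le h\), then \(|\langle A,Z\rangle_F|\le\|A\|_{(h)}\|Z\|_F\). For a random matrix, write \(\tn{A}_p=(\E\sum_i\sigma_i^p)^{1/p}\). These norms satisfy H\"older's inequality for products, and
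\begin{equation}\label{eq:kyfan}
\bigl(\E\|A\|_{(h)}^2\bigr)^{1/2}\le h^{1/2-1/p}\,\tn{A}_p,\qquad p\ge2 .
\end{equation}
We write \(|v|\) for the Euclidean norm of a vector and \(\|\cdot\|_{L^p}\) for the \(L^p\) norm of a scalar random variable. Throughout, \(g\) is a standard Gaussian vector in \(\R^N\). A \emph{polynomial matrix} is a matrix whose entries are polynomials on \(\R^N\) of total degree at most \(q\), with complex coefficients. It is evaluated at \(g\) unless stated otherwise.

\begin{definition}[Tensors of type \((q,d)\)]
\label{def:type}
A real random tensor \(\mathcal X\) has type \((q,d)\) if there are polynomial matrices \(P_1,\dots,P_d\) and complex numbers \(c_{\ell a}\) such that, for every \(\ell\), the slice \(\widehat X^{(\ell)}\) has the same law as
\[
X_\ell=\sum_{a=1}^d c_{\ell a}P_a(g).
\]
No condition is placed on the joint law of different frequencies.
\end{definition}

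\begin{lemma}[Gaussian range finder {\cite[Theorems 10.5 and 10.6]{HMT}}]
\label{lem:hmt}
Let \(\beta\ge2h\) be positive integers, and let \(\Gamma\) be a standard complex Gaussian matrix with \(4\beta\) rows. Let \(\Pi\) be the orthogonal projector onto the row space of \(\Gamma A\). Then
\[
\E\|A(I-\Pi)\|_F^2\le3\,t_h(A)^2,\qquad \E\|A(I-\Pi)\|_2\le7\,t_h(A)/\sqrt\beta .
\]
\end{lemma}

The cited theorems concern real matrices; see also \cite[Theorem 2]{KL} for the squared Frobenius form. To get the version above, apply them to the real representation of \(A\), padded with zeros if needed, with target rank and oversampling both equal to \(2\beta\). The real sketched row space lies inside the complex one, and \(\sigma_{\beta+1}^2\le2t_h(A)^2/\beta\).

We also use three classical facts.
\begin{itemize}
\item \emph{Hypercontractivity}~\cite{Nelson}. Let \(g'\) be an independent copy of \(g\), and put \(U_\rho f(g)=\E[f(\rho g+\sqrt{1-\rho^2}\,g')\mid g]\). Then \(\|U_\rho f\|_{L^p}\le\|f\|_{L^2}\) for \(p\ge2\) and \(0\le\rho\le(p-1)^{-1/2}\).
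\item \emph{Local limit theorem}~\cite{Prok}. Standardized sums of i.i.d.\ variables with a density and finite variance converge to the Gaussian law in total variation.
\item \emph{Lieb--Thirring inequality}~\cite[Section IX.2]{Bhatia}. For \(A,B\succeq0\) and an integer \(u\ge1\), we have \(\tr(AB)^u\le\tr(A^uB^u)\).
\end{itemize}

\section{Adaptive randomized pivoting and common indices}
\label{sec:arp}

Let \(V\) have \(r\) orthonormal columns. Matrix ARP returns \(r\) column indices of \(X\) whose expected squared projection error is at most \((r+1)\|X-XVV^H\|_F^2\)~\cite{CK}. Running it at every nonredundant frequency and keeping all the indices gives the same factor for tensors. This can use \(r(\lfloor n_3/2\rfloor+1)\) slices.

T-ARP~\cite{ALA} uses only \(r\) slices, drawn from a distribution averaged over the frequencies. Suppose that, along every possible history, this distribution is at most \(\eta_k\) times each frequency-wise distribution at step \(k\), and that the rank grows at every frequency. Then the error factor is at most
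\[
\prod_{k=1}^r\Bigl(1+\frac{\eta_k}{r-k+1}\Bigr).
\]

Randomness does not keep the constants \(\eta_k\) small. Consider a \(1\times2\times n_3\) tensor with independent standard Gaussian entries. At the complex nonredundant frequencies, the first leverage scores are independent and uniform on \([0,1]\). Hence \(\eta_1\to\infty\) in probability as \(n_3\to\infty\).

Nor can rare bad frequencies be discarded. The error at one of them may be as large as \(\|\widehat X^{(\ell)}\|_F\), which can exceed the optimal error of the whole tensor by any factor. A union bound would exclude them, but would make the number of slices depend on \(n_3\). We must instead control both the probability and the size of a failure, at every scale.

\section{Common-index selection in the t-product framework}
\label{sec:main}

Fix an integer \(s\ge2\). In this section, \(C\) denotes a positive quantity bounded by \(c^{q+1}\), where \(c\) depends only on \(s\). Its value may change between occurrences. We may assume \(q\ge1\).

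\subsection{A dimension-free determinant inequality}

Let \(\T^N\) be the torus with its normalized Haar measure \(|\cdot|\). Let \(\mathcal P_\mu\) be the span of the characters \(z^\alpha\) with \(\alpha\in\mathbb Z^N\) and \(\|\alpha\|_1\le\mu\), and put \(D_\mu=\dim\mathcal P_\mu\). For \(|A|>0\), let \(G_\mu(A)\) be the Gram matrix of these characters under the uniform probability measure on \(A\).

\begin{lemma}[Gram determinants on small sets]
\label{lem:det}
There is an absolute constant \(c_0\) with the following property. For all \(0<\theta\le1\) and all \(N\), there are weights \(\omega_\mu>0\), \(\mu\ge0\), such that
\[
\sum_\mu\omega_\mu D_\mu=1,\qquad \sum_\mu\omega_\mu D_{\mu+q}\le K_\theta:=(c_0/\theta)^q,
\]
and, for every Borel set \(A\subset\T^N\) of positive measure,
\begin{equation}\label{eq:det}
\sum_\mu\omega_\mu\log\det G_\mu(A)\ge\theta\log|A| .
\end{equation}
\end{lemma}

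\begin{proof}
Put \(\rho=\theta/c_0\le1/2\), \(\kappa=(1-\rho)/(1+\rho)\) and \(p=1/(1+\theta)\). The numbers \(\pi_\alpha=\kappa^N\rho^{\|\alpha\|_1}\) form a product probability distribution on \(\mathbb Z^N\). Set \(\omega_\mu=\kappa^N(1-\rho)\rho^\mu\), so that \(\sum_{\mu\ge\|\alpha\|_1}\omega_\mu=\pi_\alpha\). This gives the first identity. The second bound follows from \(\omega_\mu=\rho^{-q}\omega_{\mu+q}\).

Order \(\mathbb Z\) as \(0,1,-1,2,-2,\dots\), and order \(\mathbb Z^N\) lexicographically. For a bounded function \(w\ge0\), let \(m_\alpha(w)\) be the infimum of \(\int|f|^2w\) over all \(f\) equal to \(z^\alpha\) plus a finite combination of earlier characters. We claim that
\begin{equation}\label{eq:cheb}
\sum_\alpha\pi_\alpha\log m_\alpha(w)\ge\log\|w\|_{L^p}.
\end{equation}

\emph{One variable.} By homogeneity, assume \(\int w=1\), so \(m_0=1\). Put \(b=\int\sqrt w=e^{-h}\), where \(h\ge0\). Fix \(k\ne0\), and let \(l\le2|k|\) be the number of characters before \(z^k\). We show that
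\begin{equation}\label{eq:onedim}
-\log m_k\le166\,l^4h .
\end{equation}

Suppose first that \(h\le1/(32l^2)\). We have \(w-b^2=(\sqrt w-b)(\sqrt w+b)\) and \(\int(\sqrt w-b)^2=1-b^2\le2h\). Thus every nonconstant Fourier coefficient of \(w\) has modulus at most \(x=\sqrt{8h}\le1/(2l)\). The Gram matrix of the \(l\) earlier characters is therefore at least \(I/2\). The Schur complement formula gives \(m_k\ge1-2lx^2\ge1/2\), and so \(-\log m_k\le4lx^2=32lh\).

Suppose next that \(h>1/(32l^2)\). Every admissible \(f\) has the same modulus on the circle as a monic polynomial of degree \(l\). For \(0<\xi<1\), a point with \(|f|<\xi^l\) lies within \(\xi\) of a root, so such points have measure at most \(l\xi\). Cauchy--Schwarz on this set and on its complement gives
\[
b\le\sqrt{l\xi}+\xi^{-l}\Bigl(\int|f|^2w\Bigr)^{1/2}.
\]
With \(\xi=b^2/(4l)\), we get \(\sqrt{m_k}\ge b\,\xi^l/2\). Hence \(-\log m_k\le6lh+5l^2\le166\,l^4h\), which proves~\eqref{eq:onedim}.

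Since \(\sum_k\pi_kk^4=O(\rho)\), a large absolute \(c_0\) gives \(\sum_k\pi_k\log m_k\ge-2\theta h\). By H\"older's inequality, \(\|w\|_{L^p}\le\|w\|_{L^1}^{1-\theta}\|w\|_{L^{1/2}}^\theta=e^{-2\theta h}\). This proves~\eqref{eq:cheb} for \(N=1\).

\emph{Several variables.} Write \(z=(z_1,z')\) and \(\alpha=(k,\alpha')\), and put \(v_k(z')=m_k(w(\cdot,z'))\). If \(f\) is admissible for \(\alpha\), it contains no power of \(z_1\) later than \(z_1^k\). The coefficient \(f_1(z')\) of \(z_1^k\) is admissible for \(\alpha'\). Thus \(\int|f|^2w\,dz_1\ge|f_1|^2v_k\), and \(m_\alpha(w)\ge m_{\alpha'}(v_k)\). Induction, H\"older's inequality and the one-variable case give, in this order,
\[
\sum_\alpha\pi_\alpha\log m_\alpha(w)\ge\sum_k\pi_k\log\|v_k\|_{L^p}
\ge\log\Bigl\|\prod_kv_k^{\pi_k}\Bigr\|_{L^p}\ge\log\|w\|_{L^p}.
\]
All logarithms are bounded above, so the sums are well defined.

Finally, take \(w=\mathbf 1_A/|A|\), for which \(\|w\|_{L^p}=|A|^\theta\). Gram--Schmidt orthogonalization gives \(\det G_\mu(A)\ge\prod_{\|\alpha\|_1\le\mu}m_\alpha(w)\). Taking logarithms, summing with the weights \(\omega_\mu\) and applying~\eqref{eq:cheb} proves~\eqref{eq:det}.
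\end{proof}

\subsection{Polynomial row spaces}

Let \(B\) be a \(\beta\times n\) polynomial matrix. Its rank is almost surely constant. Let \(V\) be a measurable matrix whose rows form an orthonormal basis of the row space of \(B\). Write \(v_j\) for the columns of \(V\) and \(\tau_j=|v_j|^2\) for the leverage scores.

A \emph{section} of \(B\) on a Borel set \(A\subset\R^N\) of positive Gaussian measure is a bounded Borel function \(y\) on \(A\) whose value at each point lies in the row space of \(B\) at that point. Its \(j\)th entry is \(y(j)\). We write \(\Prob(A)\) for \(\Prob(g\in A)\) and \(\E_A\) for the conditional expectation given \(g\in A\).

\paragraph{Passage to the torus}
Map \(\T^{Nm}\) to \(\R^N\) by \(x_i=\sqrt{2/m}\sum_{l=1}^m\operatorname{Re}z_{il}\). The entries of \(B\) pull back to elements of \(\mathcal P_q\), and sections pull back to sections. By the local limit theorem, the measures of the pulled-back sets, and the averages of bounded functions over them, converge to their Gaussian values as \(m\to\infty\). We use the same letters for the pulled-back objects.

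\paragraph{The lifted operator}
Let \(y_1,\dots,y_k\) be sections on subsets \(A_1,\dots,A_k\) of the torus. Give each \(A_a\) its uniform probability measure, and define
\[
L:\mathcal P_\mu^{\,n}\to\bigoplus_{a=1}^kL^2(A_a),\qquad (Lf)_a=\sum_{j=1}^ny_a(j)f_j .
\]
The block \(L_{aj}\) is multiplication by \(y_a(j)\). This operator has three properties.
\begin{enumerate}
\item[(L1)] \(\rank L\le\beta D_{\mu+q}\). Indeed, \(L\) vanishes on the kernel of the map \(f\mapsto Bf\in\mathcal P_{\mu+q}^{\,\beta}\).
\item[(L2)] \(\|L_{aj}\|_F^2\) equals \(D_\mu\) times the average of \(|y_a(j)|^2\) over \(A_a\), because characters have modulus one.
\item[(L3)] If \(|y_a(j)|^2\ge x\) on \(A_a\), then \(L_{aj}^HL_{aj}\succeq x\,G_\mu(A_a)\).
\end{enumerate}

\begin{lemma}[Moments of leverage scores]
\label{lem:lev}
For every \(p\ge1\), we have \(\sum_j\|\tau_j\|_{L^p}\le2K_{1/(2p)}\,\beta\).
\end{lemma}

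\begin{proof}
Discard the zero columns of \(B\), and put \(\theta=1/(2p)\). Choose any \(x_j>0\) for which the sets \(A_j=\{\tau_j\ge x_j\}\) have positive measure, and pass to the torus. Put \(\xi_j^2=x_j|A_j|^\theta\), and use the section \(y_j=\xi_jv_j^HV/|v_j|\) on \(A_j\). It satisfies \(|y_j|=\xi_j\) and \(|y_j(j)|^2\ge\xi_j^2x_j\).

The nuclear norm of \(L\) is at least the sum of the nuclear norms of its diagonal blocks, and at most \(\sqrt{\rank L}\,\|L\|_F\). By (L1)--(L3),
\[
\sum_j\xi_j\sqrt{x_j}\,\tr G_\mu(A_j)^{1/2}\le\Bigl(\beta D_{\mu+q}D_\mu\sum_j\xi_j^2\Bigr)^{1/2}.
\]
Jensen's inequality and~\eqref{eq:det} give \(\sum_\mu\omega_\mu\tr G_\mu(A)^{1/2}\ge|A|^{\theta/2}\). Sum the display with the weights \(\omega_\mu\), and use Cauchy--Schwarz on the right. This yields \(\sum_j\xi_j^2\le K_\theta\beta\).

Let \(m\to\infty\), and then optimize each \(x_j\). The numbers \(b_j=\sup_{x>0}x\,\Prob(\tau_j\ge x)^\theta\) therefore have sum at most \(K_\theta\beta\). Integrating the bound \(\Prob(\tau_j\ge x)\le(b_j/x)^{2p}\) gives \(\E\tau_j^p\le2b_j^p\).
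\end{proof}

The next lemma limits the number of repairs. Informally, on the event \(A_a\), the section \(y_a\) is missed by the first \(a-1\) columns and detected by column \(a\).

\begin{lemma}[Few repairs are possible]
\label{lem:repairs}
Let \(B\) be a \(\beta\times k\) polynomial matrix, let \(\nu\ge1\), and let \(e^{-24}\ge\eta_1\ge\dots\ge\eta_k>0\). Suppose that there are sections \(y_a\) on sets with \(\Prob(A_a)\ge\eta_a^\nu\) such that
\[
\sum_{b<a}|y_a(b)|^2\le\eta_a\quad\text{and}\quad|y_a(a)|^2=\eta_a^{1/2}\qquad\text{on }A_a,
\]
and such that \(\sum_{a<b}\E_{A_a}|y_a(b)|^2\le1\) for every \(b\). Then \(k\le8K_{1/(8\nu)}\,\beta\).
\end{lemma}

\begin{proof}
Put \(\theta=1/(8\nu)\) and \(l_a=\log(1/\eta_a)\ge24\). Pass to a torus with \(m\) so large that \(|A_a|\ge\eta_a^\nu/2\) for all \(a\) and, by (L2), \(\|L\|_F^2\le3kD_\mu\) for all \(\mu\). Let \(L_b\) be the \(b\)th block column of \(L\), and set \(H_a=\sum_{b\le a}L_bL_b^H\). These finite-rank operators depend on \(\mu\). Define
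\[
\varphi_a(l)=\sum_\mu\omega_\mu\log\det(I+e^lH_a),\qquad
\psi_a(l)=\frac{\varphi_a(l)-\varphi_a(0)}{l}\quad(l>0).
\]
The function \(\varphi_a\) is convex, so \(\psi_a\) is nondecreasing. Since \((1+e^lx)/(1+x)\le e^l\) for \(x\ge0\), property (L1) gives \(\psi_a\le K_\theta\beta\). Moreover, \(0=\varphi_0(0)\le\dots\le\varphi_k(0)\le3k\).

Fix \(a\) and \(\mu\), and write \(\eta=\eta_a\). The block \(L_{aa}\) is injective. Let \(Q\) be an isometry from \(\mathbb C^{D_\mu}\) onto its range, viewed inside the \(a\)th summand, and put \(S=Q^H(\eta I+H_{a-1})Q\). By (L2) and the first hypothesis, \(\tr S\le2\eta D_\mu\). Hence \(\det S\le(2\eta)^{D_\mu}\). Using \((\eta I+H_{a-1})^{-1}\succeq QS^{-1}Q^H\) and (L3), we get
\[
\frac{\det(I+H_a/\eta)}{\det(I+H_{a-1}/\eta)}
=\det\bigl(I+L_a^H(\eta I+H_{a-1})^{-1}L_a\bigr)
\ge\frac{\det(L_{aa}^HL_{aa})}{\det S}
\ge\frac{\det G_\mu(A_a)}{(2\sqrt\eta)^{D_\mu}}.
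\]
Lemma~\ref{lem:det} now gives
\[
\varphi_a(l_a)-\varphi_{a-1}(l_a)\ge\frac{l_a}2-\log2+\theta\log|A_a|\ge\frac{l_a}4 .
\]
Put \(l_0=l_1\). Since \(l_a\ge l_{a-1}\) and \(\psi_{a-1}\) is nondecreasing,
\[
\psi_a(l_a)-\psi_{a-1}(l_{a-1})\ge\psi_a(l_a)-\psi_{a-1}(l_a)\ge\frac14-\frac{\varphi_a(0)-\varphi_{a-1}(0)}{24}.
\]
Summing over \(a\) yields \(K_\theta\beta\ge k/4-k/8=k/8\).
\end{proof}

\subsection{Multiscale common-index pivoting}

We now construct a sparse deterministic diagonal matrix \(W\succeq0\) for which \(VWV^H\) has bounded inverse moments. At the same time we keep \(FWF^H\) small, where \(F\) is a given measurable matrix function of \(g\), with columns \(f_j\). Later, \(F\) will contain the approximation residual.

Algorithm~\ref{alg:pivot} keeps a list of recorded sections \((A_a,y_a)\). Given this list and the current \(W\), the cost of index \(j\) is
\begin{equation}\label{eq:cost}
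\chi_j=\frac1n+\bigl\||f_j|^2\bigr\|_{L^s}+\E\bigl[f_j^H(FWF^H)^{s-1}f_j\bigr]+\sum_a\E_{A_a}|y_a(j)|^2 .
\end{equation}

\begin{algorithm}[H]
\caption{Multiscale common-index pivoting}
\label{alg:pivot}
\begin{algorithmic}[1]
\Input Matrix functions \(V\) and \(F\), and an initial scale \(\eta_0\).
\Output A deterministic diagonal matrix \(W\succeq0\).
\State Set \(W=0\) and \(u=4s+4\), and start with no recorded sections.
\For{\(\eta=\eta_0,\eta_0/2,\eta_0/4,\dots\)}
\While{\(\Phi:=\E\tr S^u>\beta\eta^{-3u/4}\), where \(S=(VWV^H+\eta I)^{-1}\),}
\State Compute \(\chi_j\) from~\eqref{eq:cost}, \(\kappa_j=v_j^HSv_j/\chi_j\), and \(\Omega_j=\{\kappa_j\ge\eta^{-1/2}\}\).
\If{some \(j\) has \(\Prob(\Omega_j)\ge\eta^{2u+2}\)} \Comment{repair step}
\State Choose such a \(j\), and record \(y=\eta^{1/4}v_j^HSV/(\kappa_j\sqrt{\chi_j})\) on \(\Omega_j\).
\Else \Comment{descent step}
\State Choose the \(j\) for which the update below decreases \(\Phi\) the most.
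\EndIf
\State \(W\gets W+e_je_j^T/\chi_j\).
\EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

There are infinitely many scales, but the next proof shows that only finitely many updates occur. The output is the last value of \(W\).

\begin{theorem}[Sparse weights for a polynomial row space]
\label{thm:weights}
Let \(V\) be an orthonormal row basis of a \(\beta\times n\) polynomial matrix. Suppose that \(\bigl\|\|F\|_2^2\bigr\|_{L^s}\le1\) and \(\sum_j\bigl\||f_j|^2\bigr\|_{L^s}\le\beta\). Then there is a deterministic diagonal \(W\succeq0\) with at most \(C\beta\) nonzero entries such that
\[
\E\tr(VWV^H)^{-s}\le C\beta,\qquad \E\tr(FWF^H)^s\le C\beta .
\]
In particular, \(VWV^H\) is invertible almost surely.
\end{theorem}

\begin{proof}
Let \(k_1=\lceil8K_{1/(16u+16)}\beta\rceil\). We consider at most the first \(k_1+\beta+1\) updates of Algorithm~\ref{alg:pivot}, and show that this number is never reached.

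\emph{Total cost.} For \(Z\succeq0\) and a vector \(f\),
\begin{equation}\label{eq:rankone}
\tr(Z+ff^H)^s-\tr Z^s\le2^s\bigl(f^HZ^{s-1}f+|f|^{2s}\bigr).
\end{equation}
To see this, put \(x=|f|^2\) and \(y^{s-1}=f^HZ^{s-1}f/x\), and expand the power. The trace of a word with \(i\ge1\) factors \(ff^H\) is a product of terms \(f^HZ^lf\le xy^l\), with \(l\le s-1\). It is thus at most \(x^iy^{s-i}\le x^s+xy^{s-1}\).

By~\eqref{eq:cost} and~\eqref{eq:rankone}, after \(k\) updates we have \(\E\tr(FWF^H)^s\le2^{s+1}k\). The hypotheses give \(\E\tr(FF^H)^s\le\E[\|F\|_2^{2s-2}\|F\|_F^2]\le\beta\). By Young's inequality, the third terms in~\eqref{eq:cost} sum to at most \(2^{s+1}k+\beta\).

A recorded section has the form \(y=x^HV\), where \(x=\eta^{1/4}Sv_j/(\kappa_j\sqrt{\chi_j})\). On \(\Omega_j\), it satisfies
\begin{equation}\label{eq:section}
yWy^H+\eta|y|^2=x^HS^{-1}x=\frac{\eta^{1/2}}{\kappa_j}\le\eta,\qquad
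\frac{|y(j)|^2}{\chi_j}=\eta^{1/2}.
\end{equation}
In particular \(|y|\le1\), so the last terms in~\eqref{eq:cost} sum to at most \(k\). Hence \(\sum_j\chi_j\le\chi_*\) throughout, for some \(\chi_*\le C\beta\) that does not depend on \(\eta_0\).

Choose \(\eta_0\le e^{-24}\) so that
\begin{equation}\label{eq:eta0}
\beta\eta_0^{-3/4}\ge2\sum_j\|\tau_j\|_{L^2},\qquad
4\chi_*\sum_{\eta=\eta_0,\eta_0/2,\dots}\eta^{1/4}\bigl(1+u\log(1/\eta)\bigr)\le\beta .
\end{equation}
By Lemma~\ref{lem:lev}, this is possible with \(1/\eta_0\le C\).

\emph{Repair steps.} List the columns of \(B\) chosen in repair steps, with repetitions, and divide each by the square root of its cost at that step. They form a polynomial matrix. The recorded sections, restricted and rescaled in the same way, are sections of this matrix. The pointwise hypotheses of Lemma~\ref{lem:repairs} follow from~\eqref{eq:section}. The averaged hypothesis follows from the last term of~\eqref{eq:cost}. With \(\nu=2u+2\), the lemma shows that there are at most \(k_1\) repair steps.

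\emph{Descent steps.} The update at \(j\) replaces \(S\) by
\[
S'=S-\frac{Sv_jv_j^HS}{\chi_j(1+\kappa_j)}=S^{1/2}ZS^{1/2},\qquad0\preceq Z\preceq I.
\]
The Lieb--Thirring inequality gives \(\tr S'^u\le\tr(ZS^u)=\tr(S^{u-1}S')\). The decrease \(\delta_j\) of \(\Phi\) therefore satisfies
\[
\chi_j\delta_j\ge\E\frac{v_j^HS^{u+1}v_j}{1+\kappa_j}
\ge\frac{\sqrt\eta}2\Bigl(\E[v_j^HS^{u+1}v_j]-\|\tau_j\|_{L^2}\Bigr).
\]
Here we used \(1+\kappa_j\le2\eta^{-1/2}\) outside \(\Omega_j\). On \(\Omega_j\), we used \(\|S\|_2\le1/\eta\), the bound \(\Prob(\Omega_j)<\eta^{2u+2}\), and Cauchy--Schwarz.

Jensen's inequality and the loop condition give \(\E\tr S^{u+1}\ge\Phi(\Phi/\beta)^{1/u}\ge\eta^{-3/4}\Phi\). Also \(\Phi\ge\beta\) and \(\sum_jv_jv_j^H=I\). Summing over \(j\) and using~\eqref{eq:eta0}, we obtain \(\sum_j\chi_j\delta_j\ge\eta^{-1/4}\Phi/4\). A descent step thus multiplies \(\Phi\) by at most \(1-x\), where \(x=\eta^{-1/4}/(4\chi_*)\).

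Since \(\Phi\) stays positive, no descent step occurs at a scale with \(x\ge1\). At any other scale, \(\Phi\) starts below \(\beta\eta^{-u}\) and never increases. There are then at most \((1+u\log(1/\eta))/x\) descent steps at that scale. By~\eqref{eq:eta0}, their total number is at most \(\beta\).

\emph{Conclusion.} There are at most \(k_1+\beta\le C\beta\) updates. This proves the sparsity bound and the bound for \(F\). For the final \(W\), the loop condition fails at every scale. Hence the expected number of eigenvalues of \(VWV^H\) in \([0,\eta]\) is at most \((2\eta)^u\beta\eta^{-3u/4}=2^u\beta\eta^{s+1}\). Letting \(\eta\to0\) proves invertibility, and
\[
\E\tr(VWV^H)^{-s}\le\beta\eta_0^{-s}+\sum_{\eta=\eta_0,\eta_0/2,\dots}(2/\eta)^s\,2^u\beta\eta^{s+1}\le C\beta .\qedhere
\]
\end{proof}

\subsection{Column selection for polynomial matrices}

A sketch of a polynomial matrix \(Y\) has a polynomial row space. Its residual is not polynomial, however, and Lemma~\ref{lem:hmt} bounds only its low moments. To obtain the higher moments needed in Theorem~\ref{thm:weights}, we sketch \(Y\) at several weakly correlated points.

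\begin{lemma}[A basis with a regular residual]
\label{lem:basis}
Let \(Y\) and \(B_0\) be polynomial matrices with \(n\) columns. Let \(\beta\ge2h\), assume that \(B_0\) has at most \(\beta\) rows, and put \(\lambda=\E\,t_h(Y)^2/\beta\). After adjoining independent Gaussian variables, there are a random matrix \(V\) with orthonormal rows, whose row space contains that of \(B_0\), and a deterministic diagonal \(W\succeq0\) with at most \(C\beta\) nonzero entries, such that \(M=VWV^H\) and \(E=Y(I-V^HV)\) satisfy
\[
\tn{M^{\pm1/2}}_{2s}\le C\beta^{1/(2s)},\qquad
\tn{EW^{1/2}}_{2s}\le C\beta^{1/(2s)}\sqrt\lambda,\qquad
\tn{E}_s\le C\beta^{1/s}\sqrt\lambda .
\]
\end{lemma}

\begin{proof}
Let \(E_0(x)\) be the residual of \(Y(x)\) after projection onto the row space of \(\Gamma Y(x)\). By Lemma~\ref{lem:hmt} and Markov's inequality, we can fix \(\Gamma\), with \(4\beta\) rows, so that
\[
\E\|E_0(g)\|_2\le21\sqrt\lambda,\qquad\sum_jb_j^2\le9\beta\lambda,\quad\text{where }b_j^2=\E|E_0(g)e_j|^2 .
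\]

Put \(p=8s+2\), \(\rho=(p-1)^{-1/2}\) and \(\vartheta_i=\pi/2-i\rho/(2q)\) for \(0\le i\le2q\). Let \(g'_1,\dots,g'_p\) be independent copies of \(g\), and set \(g_{il}=g\cos\vartheta_i+g'_l\sin\vartheta_i\). The function \(\vartheta\mapsto Y(g\cos\vartheta+g'_l\sin\vartheta)\) is a trigonometric polynomial of degree at most \(q\). Interpolation at \(\vartheta=0\) gives, for every \(l\),
\begin{equation}\label{eq:interp}
Y(g)=\sum_ia_iY(g_{il}),\qquad
a_i=\prod_{i'\ne i}\frac{\sin(\vartheta_{i'}/2)}{\sin((\vartheta_{i'}-\vartheta_i)/2)}.
\end{equation}
Here \(|a_i|\le(2\pi q/\rho)^{2q}/(q!)^2\le C\).

For a function \(f\ge0\), put \(f^\sharp=\min_l\max_if(g_{il})\). Different values of \(l\) are independent given \(g\), and \(0\le\cos\vartheta_i\le\rho\). Hypercontractivity and Markov's inequality give
\[
\Prob(f^\sharp>x)\le\E\Bigl(\sum_iU_{\cos\vartheta_i}\mathbf 1_{\{f>x\}}\Bigr)^p\le(2q+1)^p\bigl(\E f(g)/x\bigr)^{4s+1}.
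\]
Consequently,
\begin{equation}\label{eq:sharp}
\|f^\sharp\|_{L^{4s}}\le C\,\E f(g).
\end{equation}

Let \(B\) be the vertical stack of \(B_0(g)\) and all the matrices \(\Gamma Y(g_{il})\). It is a polynomial matrix in \((g,g'_1,\dots,g'_p)\), with between \(\beta\) and \(C\beta\) rows. Let \(V\) be its orthonormal row basis, with leverage scores \(\tau_j\). By~\eqref{eq:interp},
\[
E=\sum_ia_iE_0(g_{il})(I-V^HV)\qquad\text{for every }l.
\]
Applying~\eqref{eq:sharp} to \(f=\|E_0\|_2\) gives \(\bigl\|\|E\|_2^2\bigr\|_{L^s}\le C\lambda\). Next take \(f=\|E_0\|_2/\sqrt\lambda+|E_0e_j|/b_j\). A term with zero denominator has zero numerator almost surely, and is omitted here and below. Since \(|V^HVe_j|^2=\tau_j\), we have \(|Ee_j|\le Cf^\sharp(b_j+\sqrt{\lambda\tau_j})\). H\"older's inequality, \eqref{eq:sharp} and Lemma~\ref{lem:lev} give
\[
\sum_j\bigl\||Ee_j|^2\bigr\|_{L^s}\le C\sum_j\bigl(b_j^2+\lambda\|\tau_j\|_{L^{2s}}\bigr)\le C\beta\lambda .
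\]
It follows that \(\tn E_s^s\le\E[\|E\|_2^{s-2}\|E\|_F^2]\le C\beta\lambda^{s/2}\).

Finally, let \(F\) be the stack of \(V\) and \(E/\sqrt\lambda\), divided by a suitable \(C\). By the bounds above and Lemma~\ref{lem:lev}, it satisfies the hypotheses of Theorem~\ref{thm:weights} for \(B\). Up to this constant, \(M\) and \(EWE^H/\lambda\) are the diagonal blocks of \(FWF^H\). The theorem gives the remaining estimates.
\end{proof}

\begin{corollary}[Fixed columns of a polynomial matrix]
\label{cor:matrix}
Let \(Y\) be a polynomial matrix, and let \(\beta\ge2h\). There are a deterministic set \(J\) with \(|J|\le C\beta\) and a random matrix \(Z\) such that \(\Delta=Y-Y(:,J)Z\) satisfies
\[
\tn\Delta_s^2\le C\beta^{2/s-1}\,\E\,t_h(Y)^2 .
\]
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:basis} with \(B_0=0\), and let \(J\) be the support of \(W\). Since \(Y=YV^HV+E\),
\[
\Delta:=Y-YWV^HM^{-1}V=E-(EW^{1/2})(W^{1/2}V^HM^{-1})V .
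\]
The singular values of \(W^{1/2}V^HM^{-1}\) are those of \(M^{-1/2}\). The bound follows from H\"older's inequality.
\end{proof}

\subsection{Tensor cross approximation}

Let \(\mathcal X\) have type \((q,d)\), with \(X_\ell\) as in Definition~\ref{def:type}. Put
\[
T=\sum_\ell\E\,t_r(X_\ell)^2=n_3\,\E\|\mathcal X-\mathcal X_r\|_F^2 .
\]
Every error below is a sum of expectations over single frequencies. We may therefore replace \(\widehat X^{(\ell)}\) by \(X_\ell\).

After replacing the \(P_a\) by linear combinations, and decreasing \(d\) if necessary, the matrix \((c_{\ell a})\) has orthonormal columns. Let \(c_\ell\) be its rows, and let \(Y\) be the vertical stack of \(P_1,\dots,P_d\). For any matrix \(Z\) with \(d\) block rows, put \(Z_{[\ell]}=(c_\ell\otimes I)Z\). Then \(Y_{[\ell]}=X_\ell\), and
\begin{equation}\label{eq:stack}
\sum_\ell\|Z_{[\ell]}\|_F^2=\|Z\|_F^2,\qquad\|c_\ell\otimes I\|_2=|c_\ell|,\qquad\sum_\ell|c_\ell|^2=d .
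\end{equation}

\begin{lemma}[Reduction to one matrix]
\label{lem:stack}
We have \(\E\,t_{8rd}(Y)^2\le3T\). Moreover, \(\sum_\ell\|Z_{[\ell]}\|_{(r)}^2\le4\|Z\|_{(rd)}^2\) for every \(Z\).
\end{lemma}

\begin{proof}
As in~\cite{KL}, use one Gaussian sketch \(\Gamma\), here with \(8r\) rows, for all \(\ell\). Let \(\Pi\) project onto the sum of the row spaces of the matrices \(\Gamma P_a\). This space has dimension at most \(8rd\) and contains the row space of every \(\Gamma X_\ell\). By~\eqref{eq:stack}, \(t_{8rd}(Y)^2\le\sum_\ell\|X_\ell(I-\Pi)\|_F^2\). Averaging over \(\Gamma\) and \(g\) with Lemma~\ref{lem:hmt} proves the first claim.

For the second claim, split \(Z\) into its best rank-\(rd\) approximation and the remainder. Bound the first part in the Frobenius norm and the second in the spectral norm. By~\eqref{eq:stack}, the sum is at most \(2\|Z\|_{(rd)}^2+2rd\,\sigma_{rd+1}(Z)^2\le4\|Z\|_{(rd)}^2\).
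\end{proof}

For index sets \(I\) and \(J\), write \(\mathcal C=\mathcal X(:,J,:)\) and \(\mathcal R=\mathcal X(I,:,:)\).

\begin{theorem}[Expected error without frequency alignment]
\label{thm:main}
For every \(\delta>0\), there is a constant \(c_\delta\) with the following property. Let \(\mathcal X\) have type \((q,d)\), let \(r\ge1\), and let \(0<\varepsilon\le1\). There are deterministic sets \(I,J\) with
\[
|I|,\,|J|\le c_\delta^{\,q+1}\,\frac{rd}{\varepsilon^{1+\delta}}
\]
such that
\[
\E\bigl\|\mathcal X-\mathcal C*\mathcal U*\mathcal R\bigr\|_F^2\le(1+\varepsilon)\,\E\|\mathcal X-\mathcal X_r\|_F^2 .
\]
This holds for the core \(\mathcal U=\mathcal C^\dagger*\mathcal X_r*\mathcal R^\dagger\), which has tubal rank at most \(r\). It therefore also holds for the optimal core \(\mathcal U=\mathcal C^\dagger*\mathcal X*\mathcal R^\dagger\).
\end{theorem}

\begin{proof}
Choose \(s\ge3\) with \((1-2/s)(1+\delta)\ge1\). Apply Corollary~\ref{cor:matrix} to \(Y\), with \(h=8rd\) and \(\beta\ge16rd\). Let \(Q_\ell\) project onto the orthogonal complement of the range of \(X_\ell(:,J)\). Since \(\Delta_{[\ell]}=X_\ell-X_\ell(:,J)Z\), we have \(Q_\ell X_\ell=Q_\ell\Delta_{[\ell]}\). Lemma~\ref{lem:stack} and~\eqref{eq:kyfan} give
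\[
\sum_\ell\E\|Q_\ell X_\ell\|_{(r)}^2\le4\,\E\|\Delta\|_{(rd)}^2\le C(rd/\beta)^{1-2/s}\,T .
\]
This is at most \(\varepsilon T/4\) for some \(\beta\le Crd/\varepsilon^{1+\delta}\). The same argument for the matrices \(X_\ell^H\) gives a set \(I\) with \(\sum_\ell\E\|X_\ell Q'_\ell\|_{(r)}^2\le\varepsilon T/4\). Here \(Q'_\ell\) projects onto the complement of the row space of \(X_\ell(I,:)\).

Fix \(\ell\), and write \(A=X_\ell\), \(Q=Q_\ell\) and \(Q'=Q'_\ell\). Put \(x=\|QA\|_{(r)}\), \(y=\|AQ'\|_{(r)}\), and
\[
H=A_r-(I-Q)A_r(I-Q')=QA_r+(I-Q)A_rQ' .
\]
The two summands are orthogonal, so \(\|H\|_F^2\le x^2+y^2\). The matrix \(A-A_r\) is orthogonal to both \(QA_r\) and \(A_rQ'\). Hence
\[
|\langle A-A_r,H\rangle_F|=|\langle Q(A-A_r),A_rQ'\rangle_F|\le xy .
\]
The squared error at this frequency is thus \(\|A-A_r+H\|_F^2\le t_r(A)^2+2x^2+2y^2\). Taking expectations and summing over \(\ell\) completes the proof.
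\end{proof}

The optimal core gives the two-sided projection used in the experiments of~\cite{ALA}. It depends on all entries of \(\mathcal X\). We next obtain the same accuracy from the selected slices alone. Given positive weights \((w_i)_{i\in I}\), let \(\mathcal D\) have first frontal slice \(\operatorname{diag}(\sqrt{w_i})\) and all other frontal slices zero. Define
\[
\widetilde{\mathcal X}=\mathcal C*\bigl(\mathcal D*\mathcal X(I,J,:)\bigr)^\dagger*\mathcal D*\mathcal R .
\]

\begin{theorem}[T-Cross approximation from the selected slices]
\label{thm:cross}
There is an absolute constant \(c\) with the following property. Let \(\mathcal X\) have type \((q,d)\), let \(r\ge1\), and let \(0<\varepsilon\le1\). There are deterministic sets with \(|I|,|J|\le c^{q+1}r(d/\varepsilon)^4\), and deterministic weights, such that the truncated T-SVD of \(\widetilde{\mathcal X}\) satisfies
\[
\E\|\mathcal X-\widetilde{\mathcal X}_r\|_F^2\le(1+\varepsilon)\,\E\|\mathcal X-\mathcal X_r\|_F^2 .
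\]
\end{theorem}

\begin{proof}
Take \(s=8\), \(h=8rd\) and \(\beta\ge2h\), and put \(\lambda_0=T/\beta\). Corollary~\ref{cor:matrix} gives \(J\) and \(\Delta\) with \(\tn\Delta_8\le C\beta^{1/8}\sqrt{\lambda_0}\). Write \(C_\ell=X_\ell(:,J)\).

Apply Lemma~\ref{lem:basis} to the stack of the matrices \(P_a^H\). Let \(B_0\) be the stack of the matrices \(P_a(:,J)^H\), and use the parameter \(\beta'=\max(\beta,d|J|)\le Cd\beta\). By Lemma~\ref{lem:stack} for the matrices \(X_\ell^H\), the resulting \(\lambda\) is at most \(3\lambda_0\). We obtain \(V,W,M,E\). Let \(I\) be the support of \(W\), and let \(w_i=W_{ii}\).

Put \(U=V^H\) and \(E_\ell=(\overline{c_\ell}\otimes I)E\). The range of \(U\) contains that of every \(C_\ell\). Therefore \((I-UU^H)\Delta_{[\ell]}=(I-UU^H)X_\ell=E_\ell^H\). Since \(M\) is invertible, we also have \(U(W^{1/2}U)^\dagger W^{1/2}C_\ell=C_\ell\). Let \(\Pi_\ell\) project onto the range of \(W^{1/2}C_\ell\). Then the matrix
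\[
C_\ell(W^{1/2}C_\ell)^\dagger W^{1/2}=U(W^{1/2}U)^\dagger\Pi_\ell W^{1/2}
\]
fixes \(C_\ell\), and it maps \(X_\ell\) to the cross approximation \(\widetilde X_\ell\). It follows that
\[
X_\ell-\widetilde X_\ell=\Delta_{[\ell]}
-U(W^{1/2}U)^\dagger\Pi_\ell\Bigl[(W^{1/2}U)U^H\Delta_{[\ell]}+(E_\ell W^{1/2})^H\Bigr].
\]

The singular values of \(W^{1/2}U\) are those of \(M^{1/2}\). By H\"older's inequality, the three terms have \(\tn{\cdot}_p\)-norm at most \(C|c_\ell|\beta'^{1/p}\sqrt{\lambda_0}\), with \(p=8,4,8\), respectively. Equations~\eqref{eq:kyfan} and~\eqref{eq:stack} now give
\[
\sum_\ell\E\|X_\ell-\widetilde X_\ell\|_{(2r)}^2\le Cdr(\beta'/r)^{1/2}\lambda_0\le C(d^3r/\beta)^{1/2}\,T .
\]
This is at most \((\varepsilon/6)^2T\) for some \(\beta\le Crd^3/\varepsilon^4\). This choice gives the stated bounds on \(|I|\) and \(|J|\).

It remains to truncate. For matrices \(A\) and \(\widetilde A\), put \(x=\|A-\widetilde A_r\|_F\) and \(t=t_r(A)\). Expanding \(\|\widetilde A-\widetilde A_r\|_F^2\le\|\widetilde A-A_r\|_F^2\) gives
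\[
x^2-t^2\le2|\langle\widetilde A-A,\widetilde A_r-A_r\rangle_F|\le2\|A-\widetilde A\|_{(2r)}(x+t).
\]
Thus \(x\le t+2\|A-\widetilde A\|_{(2r)}\). By Minkowski's inequality, the expected squared errors at all frequencies sum to at most \((1+\varepsilon/3)^2T\le(1+\varepsilon)T\).
\end{proof}

\section{Examples and lower bounds}
\label{sec:examples}

\subsection{Tensors driven by Gaussian noise}

Call a tensor \emph{white} if its entries are independent standard Gaussians. Say that a deterministic tensor has \emph{length} \(w\) if only its first \(w\) frontal slices can be nonzero.

\begin{corollary}[Polynomial expressions in white tensors]
\label{cor:white}
Fix a finite family of independent white tensors, and let \(\mathcal X\) be a finite sum of t-products. Suppose that each product has at most \(q\) factors taken from this family or its transposes, with repetition allowed. Suppose that its other factors are deterministic tensors of length \(w\), at most \(q+1\) in number. Then Theorems~\ref{thm:main} and~\ref{thm:cross} apply with \(d=2(q+1)w\).
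\end{corollary}

\begin{proof}
Let \(\zeta=e^{-2\pi\mathrm i(\ell-1)/n_3}\). The slice \(\widehat X^{(\ell)}\) is a polynomial in \(\zeta\) of degree less than \((q+1)w\). Its coefficients are fixed polynomials of degree at most \(q\) in the real and imaginary parts of the white Fourier slices. These slices have one law at the self-conjugate frequencies and another at all other frequencies. Use one list of polynomials for each law.
\end{proof}

For example, let \(\mathcal X=\mathcal A*\mathcal B+\mathcal E\), where each of \(\mathcal A,\mathcal B,\mathcal E\) is a sum of terms \(\mathcal F*\mathcal G*\mathcal F'\), with \(\mathcal G\) in the white family and \(\mathcal F,\mathcal F'\) of length \(w\). Then \(O_\varepsilon(rw)\) fixed slices suffice in Theorem~\ref{thm:main}. The factors may be dependent and ill-conditioned, and \(n_3\) is arbitrary.

\subsection{Arbitrary tensors and random transforms}

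For an orthogonal matrix \(M\in\R^{n_3\times n_3}\), the \(\star_M\)-product~\cite{KHAN} uses the slices \(\sum_kM_{\ell k}X^{(k)}\) in place of the Fourier slices, where \(X^{(k)}=\mathcal X(:,:,k)\). Let \(\mathcal X_{r,M}\) be the corresponding truncated SVD.

\begin{corollary}[Haar-distributed transforms]
\label{cor:haar}
For every deterministic real tensor \(\mathcal X\), \(r\ge1\), \(0<\varepsilon\le1\) and \(\delta>0\), there are sets with \(|I|,|J|\le c_\delta^2\,r/\varepsilon^{1+\delta}\) such that, for Haar-distributed \(M\),
\[
\E_M\min_{\mathcal U}\|\mathcal X-\mathcal C\star_M\mathcal U\star_M\mathcal R\|_F^2\le(1+\varepsilon)\,\E_M\|\mathcal X-\mathcal X_{r,M}\|_F^2 .
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to \(\sum_kg_kX^{(k)}\), viewed as a tensor of type \((1,1)\) with one frontal slice. Both squared errors are homogeneous of degree two in \(g\). The inequality therefore remains true when \(g\) is uniform on the unit sphere. Every row of \(M\) has this law, and \(M\) preserves the Frobenius norm. Summing over the rows proves the claim.
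\end{proof}

The benchmark here uses the same random transform. Its error may be larger than that of a transform adapted to the data.

\subsection{Sharpness}

The following bounds concern the one-sided projection \(\mathcal C*\mathcal C^\dagger*\mathcal X\). They therefore apply to every choice of horizontal slices and core. Part (a) repeats the matrix example of Deshpande and Vempala~\cite{DV} across frequencies.

\begin{theorem}[Lower bounds]
\label{thm:lower}
In each case below, there is a tensor of the stated type for which every deterministic \(J\) with \(|J|\le k\) satisfies
\(\E\|\mathcal X-\mathcal C*\mathcal C^\dagger*\mathcal X\|_F^2>(1+\varepsilon)\E\|\mathcal X-\mathcal X_r\|_F^2\).
\begin{enumerate}
\item[(a)] Type \((0,d)\), with \(n_3=2d+1\) and \(k<rd(1/\varepsilon-1)\).
\item[(b)] Type \((q,1)\), with \(q\ge1\), \(r=\varepsilon=1\) and \(1\le k<1.1^q/2\).
\end{enumerate}
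\end{theorem}

\begin{proof}
(a) Let \(H\) be the stack of the row \((1,\dots,1)\) and \(I_n\). Split \(drn\) columns into \(d\) equal groups. At the \(a\)th conjugate pair of frequencies, place \(I_r\otimes H\) in group \(a\) and zeros elsewhere. Set the remaining frequency to zero.

Each copy of \(H\) contributes \(n-1\) to the optimal squared error. If \(k_i\) of its columns are selected, the Schur complement of \(H^TH=I+\mathbf 1\mathbf 1^T\) shows that its projection error is \((n-k_i)(1+1/(k_i+1))\). As \(n\to\infty\), the error ratio tends, uniformly in \(J\), to the average of \(1+1/(k_i+1)\) over the \(rd\) copies. By convexity, this is at least \(1+rd/(k+rd)>1+\varepsilon\).

(b) Take \(n_3=1\) and \(n=2^q\). Put \(f=\bigotimes_{i=1}^q(g_{i1},g_{i2})^T\) and \(y=f/|f|\). The variables \(|f|\) and \(y\) are independent, and \(\E|y_j|=(2/\pi)^q\). Let \(X\) be the stack of \(\Lambda f^T\) and \(f\otimes I_n\). Then \(X^TX=|f|^2(I+\Lambda^2yy^T)\), so \(t_1(X)^2=(n-1)|f|^2\). The squared projection error is at least
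\[
|f|^2\,\frac{\Lambda^2(1-|y_J|^2)}{1+\Lambda^2|y_J|^2}.
\]
This increases to \(|f|^2(|y_J|^{-2}-1)\) as \(\Lambda\to\infty\). Since \(\E|y_J|\le k(2/\pi)^q\) and \(\pi^2/8>1.21\), Jensen's inequality gives \(\E|y_J|^{-2}\ge(\pi^2/4)^q/k^2>2n\). There are finitely many sets \(J\). By monotone convergence, the error ratio exceeds \(2\) for all of them once \(\Lambda\) is large.
\end{proof}

Part (a) also shows that, for the Fourier transform, an unrestricted tensor can require order \(rn_3\) slices.

\begin{remark}[Continuous randomness is needed]
Theorem~\ref{thm:main} is false for polynomials in independent random signs, already in degree one. The \(1\times n\) matrix with entries \(\xi_j-\xi'_j\) has zero rank-one error. For each \(j\), its \(j\)th entry is the only nonzero entry with positive probability. Hence any relative bound in expectation needs all \(n\) columns. Signs satisfy the same hypercontractive inequalities as Gaussians, so these inequalities cannot replace Lemma~\ref{lem:det}.
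\end{remark}

\section{Conclusion and future work}
\label{sec:conclusion}

For tensors of type \((q,d)\), with \(q\), \(d\) and the accuracy fixed, the common-index constraint costs only a constant factor in the number of slices needed for a mean-square guarantee. This remains true when the indices are chosen before the tensor is drawn and no other entries are read. The analysis replaces frequency alignment by a dimension count, which bounds the total number of severe failures that must be repaired over all scales.

Three problems are left open. The first is to implement Algorithm~\ref{alg:pivot} in polynomial time, since its repair test involves very rare events. The second is to determine the exact dependence on \(\varepsilon\) in Theorem~\ref{thm:main}, and on \(d\) and \(\varepsilon\) in Theorem~\ref{thm:cross}. The third is to decide whether the Gaussian vector can be replaced by an arbitrary log-concave vector.

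\end{document}
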